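# Cube-root and linear memory capacity of weight-dependent STDP under one-shot learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with spike-timing-dependent plasticity (STDP) is shaped by spikes that it helps to generate. The memory capacity of a spiking neuron is therefore usually computed for one neuron model and under closure approximations. We derive bounds that need neither. A neuron with $M$ bounded synapses receives independent Poisson inputs and learns an unending sequence of rate-coded associations at fixed coding levels. Each association is shown once, in a session with a bounded number of postsynaptic spikes. The synaptic updates are small, depend smoothly on the weight, and have a restoring mean drift. Apart from a minimal level of activity, the postsynaptic spike times may depend in any way on the weights, the inputs, and the past. Measuring recall by the signal-to-noise ratio of the dendritic sum, we prove that the capacity is at most of order $M^{1/3}+\epsilon^2M$. Here $\epsilon$ measures how far the equilibrium weight of the rule varies with the postsynaptic spike train, or lies above the set point of homeostatic downscaling. The order $\epsilon^2M$ is attained whenever it dominates. For pair-based STDP with a steady cue and no homeostasis, $\epsilon=0$, so no such neuron or teacher exceeds the order $M^{1/3}$. For the standard exponential rule this order is attained. With a set point at a fixed distance below the equilibrium weight, a suitable learning rate instead gives linear capacity for every such neuron whose mean spike count is higher, by a fixed margin, when it is a target. Lastly, within the diffusion approximation for the leaky integrate-and-fire neuron, we show that the drift at equilibrium opposes the teacher for all neuron parameters.

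## I. INTRODUCTION

The standard description of the pairing experiments of Bi and Poo [1] combines additive potentiation with multiplicative depression [2]. This rule is stable, but its value for learning is less clear. If pre- and postsynaptic spikes are uncorrelated, the firing rates set the speed at which a weight relaxes, but not the value to which it relaxes [2–4]. Rate selectivity can be restored by interactions beyond spike pairs [5,6]. For pair-based rules, it has to come from an additional mechanism or from the cross-correlation between input and output spikes [7], which depends on the neuron.

Stubenrauch, Auer, Kempter, and Lindner [8] computed the effect of this cross-correlation for the leaky integrate-and-fire (LIF) neuron and built from it a mean-field theory of hetero-associative memory. With homeostatic scaling, they found a capacity that grows linearly with the number $M$ of inputs and depends substantially on the cross-correlation. Without scaling, their simulations showed anti-learning, and they concluded that the rule needs homeostasis in order to learn associations. This raises a question that neither a rate argument nor a single neuron model can settle. Could another neuron, or a teacher that times the postsynaptic spikes well, take the place of homeostasis?

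Existing capacity theory does not address this question, because it lets each pattern prescribe which synapses are potentiated and which are depressed. In that setting, decaying or softly bounded weights give linear capacity [9,10], binary synapses give order $\sqrt M$ for dense patterns [11], and the roles of bounds and hidden states are well understood [12–14]. Rigorous work on STDP has established averaging principles [15], convergence [16], and generalization bounds [17] for particular neuron models. We know of no earlier capacity bound for STDP that holds across neuron models.

Here we prove such a bound for the exact jump process of the weights. The setting is one-shot learning from Poisson inputs, with small and smoothly weight-dependent updates, and recall is measured by a signal-to-noise ratio. We find that spike timing cannot replace homeostasis. For pair-based rules and steady cues, no neuron exceeds the order $M^{1/3}$ without it. With a set point below the equilibrium weight, every neuron that follows its teacher reaches the order $M$. Both statements are cases of one law, which also covers triplet interactions and cues that vary in time.

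The method is to leave the cross-correlation uncomputed. We bound the synaptic fluctuations for all postsynaptic spike trains at once, so that the bound also holds for the train that the neuron happens to emit.

Section II defines the models and Sec. III states the capacity law. Section IV treats a single session. Section V follows the weights across sessions and proves the law. It ends with the sign of the drift for the LIF neuron. Technical steps are given in the appendices.

## II. MODELS

### A. Training scheme

We follow one postsynaptic neuron, that is, one row of the weight matrix of Ref. [8]. Its $M$ weights lie in $I=[0,w_{\max}]$.

In session $k=1,2,\dots$, the cue $q_k\in\{0,1\}^M$ has independent entries that equal one with probability $f_c\in(0,1)$. An independent label $p_k$ equals one, marking the neuron as a target, with probability $f_s\in(0,1)$.

Each session has its own clock $s\in\mathbb R$. Given the cue and the label, the presynaptic trains $\eta_{k,i}$ are independent Poisson processes. Their intensity is $\nu_{\rm hi}\psi(s)$ if $q_{k,i}=1$ and $\nu_{\rm lo}\psi(s)$ otherwise, where $\nu_{\rm hi}>\nu_{\rm lo}\ge0$ and $0\le\psi\le1$. We call the cue *steady* if $\psi\equiv1$. The cue, label, and inputs of session $k$ are independent of the history $\mathcal F_{k-1}$.

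During the session, STDP moves the weight vector from $w_{k-1}$ to a vector $F$. Homeostasis then removes any excess of the mean weight over a set point $m_0$:

$$w_k=\gamma F,\qquad \gamma=\frac{m_0}{\max(m_0,\bar F)}. \tag{1}$$

A bar denotes the average over synapses. We allow any $m_0\in[m_{\min},w_{\max}]$, with $m_{\min}>0$ fixed. The choice $m_0=w_{\max}$ switches homeostasis off.

### B. Neuron model

The postsynaptic spikes that take part in plasticity form a train $x_k=(t_1\le\dots\le t_{n_k})$ in $[0,T]$. We call any rule that produces these trains a *neuron*, provided that $x_k$ is $\mathcal F_k$-measurable and

$$n_k\le n_{\max},\qquad P(n_k\ge1\mid\mathcal F_{k-1})\ge\pi_0, \tag{2}$$

with $n_{\max}$ and $\pi_0\in(0,f_s]$ fixed.

The train may thus depend on the weights, on the cue, label, and input spikes of the current session, on all earlier sessions, and on further noise. The first condition in Eq. (2) holds for any neuron with an absolute refractory period. The second says that the teacher can elicit a spike. Dendritic nonlinearities, recurrent networks, and any $M$-dependent conversion of weights into postsynaptic potentials are allowed. So is a teacher that knows the entire past and places every spike by hand.

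### C. Synapse model

A pair consisting of a presynaptic spike at $s$ and the postsynaptic spike $t_j$ changes the weight by $\rho\,\kappa_j(s,x,w)$, where $\rho$ is the learning rate. A *pair rule* has $\kappa_j=\kappa(t_j-s,w)$. The dependence on the whole train $x$ admits, for instance, the post-pre-post interactions of Ref. [6].

Pairs act in the chronological order of their later spike. The pairs with $t_j<s$ that are completed by one presynaptic spike act together, evaluated at the same weight. The pairs with $s\le t_j$ that are completed by one postsynaptic spike act one after another, starting with the most recent $s$. At equal times, the presynaptic spike comes first and postsynaptic spikes follow in the order of their index.

The net drift caused by a train $x$ is

$$K(w,x)=\int ds\,\psi(s)\sum_j\kappa_j(s,x,w). \tag{3}$$

We make three assumptions, with fixed constants $C,\tau_0,\lambda>0$.

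- **(R1) Smoothness.** The function $\kappa_j$ is $C^2$ in $w$. It and its first two $w$-derivatives are bounded by $Ce^{-|s|/\tau_0}$. It is Lipschitz in each $t_l$ with constant $Ce^{-|s|/\tau_0}$, as long as $t_l$ does not meet $s$.
- **(R2) Soft bounds.** We have $\kappa_j\ge0$ at $w=0$ and $\kappa_j\le0$ at $w=w_{\max}$.
- **(R3) Stability and nondegeneracy.** For every nonempty $x$ and every $w\in I$, we have $\partial_wK\le-\lambda$ and $\int ds\,\psi\,(\sum_j\kappa_j)^2\ge\lambda$.

Every nonempty train then has a unique equilibrium weight $w_*(x)$, the zero of $K(\cdot,x)$. Let $w_-$ and $w_+$ be the infimum and supremum of these weights. We define the *imbalance*

$$\epsilon=w_+-\min(m_0,w_-). \tag{4}$$

For a pair rule with a steady cue, a train of $n$ spikes has $K(w,x)=nK_1(w)$, where $K_1(w)=\int d\tau\,\kappa(\tau,w)$. All trains then share one equilibrium weight $w_*$, and $\epsilon=\max(w_*-m_0,0)$.

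Our main example is the *exponential rule* of Refs. [2,8],

$$\kappa(\tau,w)=\begin{cases}w_*\dfrac{\tau_{ac}}{\tau_c}\,\chi(w)\,e^{-\tau/\tau_c},&\tau\ge0,\\[2mm]-w\,e^{\tau/\tau_{ac}},&\tau<0.\end{cases} \tag{5}$$

In the notation of Ref. [8], $\rho=r_{ac}$ and $w_*=\Delta_c\tau_c/(r_{ac}\tau_{ac})$. The factor $\chi$ imposes a ceiling, which may be arbitrarily high. It is smooth and nonincreasing, equals one on $[0,2w_*]$, and vanishes at $w_{\max}$.

With a steady cue, this rule satisfies (R1)–(R3). Indeed, $K_1'\le-\tau_{ac}$. Presynaptic spikes before $t_1$ only potentiate and those after $t_n$ only depress, so the second integral in (R3) is at least $\int d\tau\,\kappa^2$.

### D. Recall

We write $\langle X\rangle$ for the limit of $E[X_k]$ as $k\to\infty$. To avoid assuming convergence, we take a fixed Banach limit. It is linear, positive, and shift invariant, and it equals the ordinary limit when that exists.

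Define the standardized variables

$$\xi_{k,i}=\frac{q_{k,i}-f_c}{\sqrt{f_c(1-f_c)}},\qquad \tilde p_k=\frac{p_k-f_s}{\sqrt{f_s(1-f_s)}},\qquad e_{k,i}=\tilde p_k\,\frac{\xi_{k,i}-\bar\xi_k}{\sqrt M}.$$

The entries of each vector $e_k$ sum to zero. These vectors are independent and have mean zero, with $E|e_k|^2\le1$. The signal of the association of age $a$ and the variance of the weights are

$$S_a=\langle e_{k-a}\cdot w_k\rangle,\qquad V=\langle V_k\rangle,\qquad V_k=\frac1M\sum_i(w_{k,i}-\bar w_k)^2. \tag{6}$$

To interpret these quantities, take the dendritic sum $\sum_iq_iw_i$, subtract its cue-unspecific part $\bar w\sum_iq_i$, and divide by $\sqrt{f_c(1-f_c)M}$. Then $S_a$ is the covariance of this sum with the standardized label, and $V$ is its variance for an untrained cue.

Fix a threshold $z>0$. The *capacity* $c$ is the largest integer such that $|S_a|\ge z\sqrt V$ for all $0\le a<c$. This is the usual signal-to-noise criterion [12,14], except that we also give credit for associations stored with the wrong sign. We write $c_+\le c$ for the capacity obtained by demanding $S_a\ge z\sqrt V$.

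The setting differs from that of Ref. [8] in four ways:

- Weights and spike counts are bounded.
- Scaling acts only downward, which is its direction in the training sessions shown there.
- Recall is judged by signal and noise instead of a Gaussian estimate of accuracy.
- Every pair involving a postsynaptic spike of the session is counted. Switching plasticity off at a fixed time would make $w_*(x)$ depend on how close to that time the neuron fires.

## III. CAPACITY LAW

Throughout, $X\lesssim Y$, $Y\gtrsim X$, and $X=O(Y)$ mean bounds up to a constant, and $X\asymp Y$ means that both directions hold. Constants, including $\rho_0$, $M_0$, and $C_0$ below, may depend on $z$, on the fixed parameters of Sec. II, and on the margin $\delta$ in Theorem 2. They do not depend on $M$, $\rho$, $\epsilon$, the initial weights, or the neuron.

**Theorem 1.** *Assume (R1)–(R3). There are constants $\rho_0$, $M_0$, and $C_0$ such that the following holds for $M\ge M_0$.*

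*(a) For every neuron and every $\rho\in(0,\rho_0]$,*

$$c\lesssim M^{1/3}+\epsilon^2M. \tag{7}$$

*(b) If $\epsilon\ge C_0M^{-1/3}$, there are a neuron and a learning rate $\rho\asymp1/(\epsilon^2M)$ for which $c_+\gtrsim\epsilon^2M$.*

For a fixed rule, cue envelope, and set point, the best capacity is therefore of order $M$ if $\epsilon>0$, and at most of order $M^{1/3}$ if $\epsilon=0$. No exponent in between occurs.

**Theorem 2.** *Consider a pair rule with a steady cue that satisfies (R1)–(R3), and let $M$ be large enough.*

*(a) Fix $\delta>0$. There is a constant $C_0$ such that, if $\epsilon\ge C_0M^{-1/3}$, one learning rate $\rho\asymp1/(\epsilon^2M)$ gives $c_+\gtrsim\epsilon^2M$ for every neuron whose long-run mean spike count in target sessions exceeds that in non-target sessions by at least $\delta$.*

*(b) Fix any $C_0$, and take the exponential rule with $n_{\max}\ge2$. If $\epsilon\le C_0M^{-1/3}$, in particular without homeostasis, there are a neuron and a learning rate $\rho\asymp M^{-1/3}$ for which $c_+\gtrsim M^{1/3}$.*

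For the exponential rule with a steady cue and $n_{\max}\ge2$, the optimum over neurons and small learning rates is thus known at every set point:

$$\max c\;\asymp\;M^{1/3}+M\,\big[\max(w_*-m_0,0)\big]^2. \tag{8}$$

The cue need not last forever for this picture to hold. If $\psi$ is the indicator of $[-L,T+L]$ with $L$ large, then $K$ differs from $nK_1$ by $O(e^{-L/\tau_0})$. The imbalance changes by the same order, so margins of order $\log M$ leave Eq. (7) unchanged.

The exponents have a simple origin. A memory survives for about $1/\rho$ sessions, and the noise $\sqrt V$ is of order $\sqrt\rho$. One session writes a signal of order at most

$$h=\rho\epsilon\sqrt M+\rho^2\sqrt M+\rho. \tag{9}$$

The first term is the net drift. The second arises because earlier pairs change the weight on which later pairs act. The third contains everything that the neuron can achieve by correlating its spikes with its inputs, and it does not grow with $M$. Requiring $h\gtrsim\sqrt\rho$ gives Eq. (7). The next two sections turn this outline into a proof.

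## IV. SYNAPTIC DYNAMICS WITHIN A SESSION

### A. Drift and diffusion for a frozen spike train

Fix a deterministic train $x$. Let $F(w,x)$ be the weight of a synapse at the end of the session if it starts at $w$, and let $\Delta=F-w$. Both are random through the cue entry and the presynaptic train $\eta$ of that synapse. Primes on these functions denote derivatives in $w$.

Set

$$Z=1+\sum_{s\in\eta}e^{-|s|/\tau_0},\qquad Y=e^{C_1Z},$$

with $C_1$ a large constant. All moments of $Y$ are finite, by the formula for the Laplace functional of a Poisson process [18]. Let $\hat\eta$ be the sum of Lebesgue measure and the counting measure of $\eta$, restricted to $[0,T]$. We take $C_1$ so large that its total mass is at most $Y$.

For two trains $x,\tilde x$ with equally many spikes, let $I_j$ be the closed interval between $t_j$ and $\tilde t_j$. We take $I_j$ to be empty if $t_j=\tilde t_j$.

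**Lemma 1.** *For $\rho\le\rho_0$, the function $F(\cdot,x)$ is a nondecreasing $C^2$ map of $I$ into itself, and*

$$|\Delta|+|\Delta'|+|\Delta''|\le\rho Y, \tag{10}$$

$$\Big|\Delta-\rho\sum_{s,j}\kappa_j\Big|+\Big|\Delta'-\rho\sum_{s,j}\partial_w\kappa_j\Big|\le\rho^2Y, \tag{11}$$

$$|F(w,x)-F(w,\tilde x)|\le\rho Y\sum_j\hat\eta(I_j). \tag{12}$$

*The sums in Eq. (11) run over all pairs, evaluated at the initial weight.*

The proof is in Appendix A. Set

$$\bar\nu=f_c\nu_{\rm hi}+(1-f_c)\nu_{\rm lo},\qquad \hat\nu=\sqrt{f_c(1-f_c)}\,(\nu_{\rm hi}-\nu_{\rm lo}).$$

Campbell's formula [18] and Eq. (11) give

$$G(w,x):=E[\Delta]=\rho\bar\nu K(w,x)+O(\rho^2),\qquad H(w,x):=E[\xi\Delta]=\rho\hat\nu K(w,x)+O(\rho^2), \tag{13}$$

and the same expansions for the first $w$-derivatives.

Given the cue, the variance of $\sum_{s,j}\kappa_j$ is the presynaptic rate times $\int\psi(\sum_j\kappa_j)^2$. Hence (R3) provides a constant $\lambda_1>0$ such that, for nonempty $x$ and small $\rho_0$,

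$$-C\rho\le G'\le-\lambda_1\rho,\qquad \operatorname{Var}\Delta\ge\lambda_1\rho^2. \tag{14}$$

For the empty train, $\Delta=0$.

### B. A bound for all spike trains at once

The actual train is correlated with the inputs, so Eq. (13) does not give the actual drift of a synapse. The next lemma limits the discrepancy for any weighted sum over synapses.

**Lemma 2.** *Let $X_i(x)$, $i=1,\dots,M$, depend on the train $x$ and on the cue entry and input of synapse $i$ only. Suppose that, for constants $L_i$,*

$$|X_i(x)|\le L_iY_i^2,\qquad |X_i(x)-X_i(\tilde x)|\le L_iY_i^2\sum_j\hat\eta_i(I_j).$$

*Then, with the supremum taken over all trains of at most $n_{\max}$ spikes,*

$$E\sup_x\Big|\sum_i\big(X_i(x)-EX_i(x)\big)\Big|^2\lesssim\sum_iL_i^2. \tag{15}$$

The proof, in Appendix B, uses symmetrization and Dudley's entropy bound [19]. In words, choosing spike times gains only a constant factor over the typical fluctuation of the sum.

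Because the weight dependence may be nonlinear, we also need smooth functions of the weights. Let

$$\mathcal T=\{g\in C^2(I):\ |g'|\le1,\ |g''|\le B\},\qquad B=\max(1,\,2E[Y]/\lambda_1).$$

With $g_y(w)=\max(w-y,0)$, Taylor's formula reads $g=g(0)+g'(0)g_0+\int_Idy\,g''(y)g_y$. Let $\Phi$ be any of the linear functionals of $g$ used below, all of which vanish on constants. Then

$$\sup_{g\in\mathcal T}|\Phi(g)|\le|\Phi(g_0)|+B\int_Idy\,|\Phi(g_y)|. \tag{16}$$

Each $g_y$ is 1-Lipschitz. By Lemma 1, Lemma 2 therefore applies with $L_i=\rho|v_i|$ to $X_i=v_i[g_y(F_i)-g_y(w_i)]$, for fixed coefficients $v_i$. It applies with $L_i\lesssim\rho$ when $v_i$ is replaced by $\xi_i$. By Eq. (16) and Minkowski's inequality, Eq. (15) holds for these sums with an additional supremum over $g\in\mathcal T$.

## V. DYNAMICS OF LEARNING

Consider session $k\ge2$. We abbreviate $w=w_{k-1}$, $u_i=w_i-\bar w$, $x=x_k$, and $e=e_k$. The vectors $F$ and $\Delta$ have entries $F_i(w_i,x)$ and $\Delta_i(w_i,x)$.

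The symbol $E_k$ denotes expectation given $\mathcal F_{k-1}$. The letter $R$ stands for any random variable with $E_kR^2\lesssim1$, and it may change from line to line. We apply Lemma 2 given $\mathcal F_{k-1}$ and then insert the actual train. An expectation such as $G(w_i,x)$ is always computed for a frozen train before this insertion.

Since $\bar w\le m_0$, Eqs. (1) and (10) give

$$0\le1-\gamma\le|\bar\Delta|/m_0\lesssim\rho\bar Y. \tag{17}$$

### A. Stationarity on the macroscopic time scale

Let $J=[\min(m_0,w_-),\min(m_0,w_+)]$, and let $d_k$ be the distance of $\bar w_k$ from $J$.

**Lemma 3.** *For every neuron,*

$$\min(\rho,\rho^2M)\lesssim V\lesssim\rho+\frac1M,\qquad \langle d\rangle\lesssim\rho+\frac1{\sqrt M}. \tag{18}$$

*Proof.* The empirical variance of $F$ is

$$U=V_{k-1}+\frac2M\,u\cdot\Delta+Q,\qquad Q=\overline{\Delta^2}-\bar\Delta^2,$$

and $V_k=\gamma^2U$. By Lemma 2 and $\sum_iu_i=0$,

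$$u\cdot\Delta=\sum_iu_i\,[G(w_i,x)-G(\bar w,x)]+\rho|u|R.$$

By Eq. (14), the sum lies between $-C\rho|u|^2$ and $-\lambda_1\rho|u|^2\mathbf 1_{x\ne\emptyset}$. Moreover, $Q\le\rho^2\overline{Y^2}$. Using Eq. (2) and $\gamma\le1$, we obtain

$$E_kV_k\le(1-2\lambda_1\pi_0\rho)V_{k-1}+C\rho\sqrt{V_{k-1}/M}+C\rho^2.$$

Averaging over sessions gives $V\lesssim\sqrt{V/M}+\rho$, which is the upper bound on $V$.

For the lower bound, apply Lemma 2 to $\Delta_i$ and $\Delta_i^2$:

$$\bar\Delta=\overline{G(w_i,x)}+\frac{\rho R}{\sqrt M},\qquad \overline{\Delta^2}=\overline{G(w_i,x)^2+\operatorname{Var}\Delta_i}+\frac{\rho^2R}{\sqrt M}. \tag{19}$$

The square of the mean of $G$ is at most the mean of $G^2$. Hence $E_kQ\ge\rho^2(\lambda_1\pi_0-CM^{-1/2})$. By Eq. (17), scaling removes at most

$$(1-\gamma^2)U\lesssim\rho\bar Y\,\big(V_{k-1}+\rho^2\overline{Y^2}\big).$$

For $M\ge M_0$ and $\rho\le\rho_0$, it follows that

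$$E_kV_k\ge(1-C\rho)V_{k-1}-C\rho\sqrt{V_{k-1}/M}+\tfrac12\lambda_1\pi_0\rho^2.$$

Averaging gives $V+\sqrt{V/M}\gtrsim\rho$, which is the lower bound.

For the mean weight, expand $K(w_i,x)$ around $\bar w$ in Eq. (19). The linear term cancels, so

$$\bar\Delta=\rho\bar\nu K(\bar w,x)+r,\qquad E_k|r|\lesssim\rho\,(V_{k-1}+\rho+M^{-1/2}). \tag{20}$$

Now $\bar w_k=\min(m_0,\bar w+\bar\Delta)$. For nonempty $x$, the map $y\mapsto\min[m_0,\,y+\rho\bar\nu K(y,x)]$ is nondecreasing and has Lipschitz constant at most $1-\lambda\bar\nu\rho$. It fixes the point $\min[m_0,w_*(x)]$, which lies in $J$. It therefore maps $J$ into itself and shrinks the distance to $J$ by this Lipschitz constant. For empty $x$ nothing changes. Thus

$$E_kd_k\le(1-\lambda\bar\nu\pi_0\rho)\,d_{k-1}+E_k|r|,$$

and averaging completes the proof. ∎

Both $J$ and all equilibrium weights lie in one interval of length $\epsilon$. Consequently,

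$$\sup_x|K(\bar w,x)|\lesssim\epsilon+d_{k-1}. \tag{21}$$

### B. Storage of an association

For a vector $v$ whose entries sum to zero, define

$$N(v,w)=\sup_{g\in\mathcal T}\Big|\sum_iv_i\,g(w_i)\Big|.$$

This is a seminorm in $v$, closely related to Zolotarev's second-order metric [20], and it bounds $|v\cdot w|$. If $g\in\mathcal T$, then also $g(\gamma\,\cdot)\in\mathcal T$. Scaling therefore cannot increase it:

$$N(v,\gamma F)\le N(v,F). \tag{22}$$

Let $\hat m_k$ be the point of $J$ nearest to $\bar w_{k-1}$, and recall $h$ from Eq. (9).

**Lemma 4.** *For every neuron,*

$$S_0=\sqrt M\,\big\langle\tilde p_k\,\overline{H(w_i,x_k)}\big\rangle+O(\rho+\rho h), \tag{23}$$

$$S_0=\rho\hat\nu\sqrt M\,\big\langle\tilde p_k\,K(\hat m_k,x_k)\big\rangle+O(\rho+\rho^2\sqrt M), \tag{24}$$

$$|S_0|\lesssim h,\qquad \langle N(e_k,w_k)\rangle\lesssim\sqrt V+h. \tag{25}$$

*Proof.* For $g\in\mathcal T$, put $\delta_i=g(F_i)-g(w_i)$, so that $|\delta_i|\le\rho Y_i$. The contribution of $\bar\xi$ to $\sum_ie_i\delta_i$ is at most a constant times $\sqrt M|\bar\xi|\,\rho\bar Y$, which has the form $\rho R$. Lemma 2 then gives, uniformly in $g$,

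$$\sum_ie_i\delta_i=\tilde p_k\sqrt M\;\overline{E[\xi_i\delta_i]}+\rho R. \tag{26}$$

Here $E[\xi_i\delta_i]=g'(w_i)H(w_i,x)+O(\rho^2)$, and the error is absent when $g$ is the identity.

Write $g'(w_i)=g'(\bar w)+O(|u_i|)$, and expand $K(w_i,x)$ around $\bar w$. This gives

$$\big|\overline{g'(w_i)K(w_i,x)}\big|\lesssim|K(\bar w,x)|+V_{k-1}.$$

By Eqs. (13) and (21), the first term in Eq. (26) is bounded, uniformly in $g$ and $x$, by

$$h_k=C\rho\sqrt M\,(\epsilon+d_{k-1}+V_{k-1}+\rho).$$

This quantity is known before the session, and Lemma 3 gives $\langle h_k\rangle\lesssim h$.

Next, $e$ is independent of $w$. For a 1-Lipschitz function $g$, the conditional second moment of $\sum_ie_ig(w_i)$ is the empirical variance of the $g(w_i)$, which is at most $V_{k-1}$. By Eq. (16), $E_kN(e,w)^2\lesssim V_{k-1}$. Together with Eqs. (22) and (26), this proves the second bound in Eq. (25).

For the signal, write

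$$S_0=\langle e\cdot w\rangle+\langle e\cdot\Delta\rangle-\langle(1-\gamma)\,e\cdot F\rangle.$$

The first term vanishes. The second is given by Eq. (26) with $g$ the identity. By Eq. (17) and the Cauchy–Schwarz inequality, the third is $O[\rho(\sqrt V+h+\rho)]$. This proves Eq. (23), and hence $|S_0|\lesssim h$. Finally,

$$\overline{H(w_i,x)}=\rho\hat\nu K(\hat m_k,x)+O\big[\rho(\rho+V_{k-1}+d_{k-1})\big],$$

so Lemma 3 turns Eq. (23) into Eq. (24). ∎

### C. Forgetting on the macroscopic time scale

A teacher might try to protect old associations through the timing of later spikes. The next lemma limits such rehearsal. It also limits deliberate erasure.

**Lemma 5.** *Let $v$ be $\mathcal F_{k-1}$-measurable with entries that sum to zero, and set $\phi=\lambda_1\pi_0\rho/2$. Then*

$$E_kN(v,w_k)\le(1-\phi)N(v,w_{k-1})+C\rho|v|, \tag{27}$$

$$E_k|v\cdot(w_k-w_{k-1})|\lesssim\rho\,[N(v,w_{k-1})+|v|]. \tag{28}$$

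*Proof.* For $g\in\mathcal T$ and a frozen nonempty train, let $P_xg(w)=E[g(F(w,x))]$. We have $F'\ge0$ and $E[F']\le1-\lambda_1\rho$. For small $\rho_0$, Eqs. (10) and (14) also give $E[F'^2]\le1-\lambda_1\rho$. Therefore

$$|(P_xg)'|\le1-\lambda_1\rho,\qquad |(P_xg)''|\le B(1-\lambda_1\rho)+\rho E[Y]\le B(1-\lambda_1\rho/2).$$

Thus $P_xg\in(1-\lambda_1\rho/2)\,\mathcal T$. For the empty train, $P_xg=g$. By Lemma 2, uniformly in $g$,

$$\sum_iv_i\,g(F_i)=\sum_iv_i\,P_xg(w_i)+\rho|v|R.$$

Taking the supremum over $g$ and using Eqs. (22) and (2) gives Eq. (27).

Similarly, $v\cdot\Delta=\sum_iv_iG(w_i,x)+\rho|v|R$. Since $G(\cdot,x)\in C\rho\,\mathcal T$, the sum is $O[\rho N(v,w)]$. Now

$$v\cdot(w_k-w)=v\cdot\Delta-(1-\gamma)(v\cdot w+v\cdot\Delta),$$

and Eq. (17) gives Eq. (28). ∎

We apply this lemma to many associations at once. Take a set $\mathcal A$ of $\ell$ ages and signs $\sigma_a=\pm1$, and define

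$$v_k=\sum_{a\in\mathcal A}\sigma_a\,e_{k-a},\qquad\text{so that}\qquad \langle v_k\cdot w_k\rangle=\sum_{a\in\mathcal A}\sigma_aS_a.$$

Build $v_k$ in chronological order. In each session, apply Eq. (27) to the terms that are already present, and add the new term, if there is one, by the triangle inequality. Every partial sum has expected length at most $\sqrt\ell$. The errors in Eq. (27) thus add up to at most $C\rho\sqrt\ell/\phi$. With Eq. (25), we obtain

$$\langle N(v_k,w_k)\rangle\lesssim\sqrt\ell+(\sqrt V+h)\sum_{a\in\mathcal A}(1-\phi)^a. \tag{29}$$

### D. Upper bound on the capacity

*Proof of Theorem 1(a).* Suppose that $c\ge1$. By Eq. (25),

$$V\lesssim h^2. \tag{30}$$

Choose $\sigma_a$ to be the sign of $S_a$. For the first $\ell\le c$ ages, the Cauchy–Schwarz inequality gives $z\ell\sqrt V\le\sqrt{\ell MV}$. Since $V>0$, this implies $c\le M/z^2$.

Suppose first that $\rho\le1/M$. Then $V\gtrsim\rho^2M$ and $h^2\lesssim\rho^2(1+\epsilon^2M)$. Equation (30) forces $\epsilon\gtrsim1$ once $M\ge M_0$. Hence $c\le M/z^2\lesssim\epsilon^2M$.

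Now let $\rho>1/M$, so that $V\asymp\rho$. Put $\Lambda=M^{1/3}+\epsilon^2M$ and $y=\rho\Lambda$. Then

$$\frac{h^2}{V}\lesssim\rho\epsilon^2M+\rho^3M+\rho\lesssim y+y^3,$$

and Eq. (30) gives $y\gtrsim1$.

We may assume that $\ell=\lfloor c/2\rfloor\ge1$. Apply Eq. (29) to the ages $\ell,\dots,2\ell-1$. Its left side is at least $z\ell\sqrt V$. Dividing by $\ell\sqrt V$ gives

$$1\lesssim(\rho\ell)^{-1/2}+(1+y^2)\,e^{-\phi\ell}.$$

One of the two terms on the right must be bounded below. Since $\phi\asymp\rho$, either case gives $\rho\ell\lesssim\log(2+y)$. Therefore

$$\ell\lesssim\Lambda\,\frac{\log(2+y)}{y}\lesssim\Lambda,$$

where the last step uses $y\gtrsim1$. ∎

### E. Attaining the bound

**Lemma 6.** *For every $b>0$ there are constants $\theta,A_0>0$ with the following property. If $1/M\le\rho\le\rho_0$, $S_0\ge bh$, and $h\ge A_0\sqrt\rho$, then $c_+\ge\theta/\rho$.*

*Proof.* Take $v=e_{k-1}+\dots+e_{k-a}$. By shift invariance, the sums telescope:

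$$\langle v\cdot(w_k-w_{k-1})\rangle=S_a-S_0.$$

Let $a\le\theta/\rho$ with $\theta\le1$, and take $A_0\ge1$. Since $V\asymp\rho$, Eqs. (28) and (29) give

$$|S_a-S_0|\lesssim\rho\sqrt a+\rho a\,(\sqrt V+h)\lesssim\sqrt\theta\,h.$$

For $\theta$ small enough, $S_a\ge bh/2$. For $A_0$ large enough, this exceeds $z\sqrt V$. ∎

*Proof of Theorems 1(b) and 2(a).* We first show that, in both cases,

$$\langle\tilde p_k\,K(\hat m_k,x_k)\rangle\gtrsim\epsilon. \tag{31}$$

In Theorem 2(a), $J=\{m_0\}$ and $K(m_0,x_k)=n_kK_1(m_0)$, with $K_1(m_0)\ge\lambda\epsilon$. Moreover, $\langle\tilde p_kn_k\rangle\ge\delta\sqrt{f_s(1-f_s)}$. This gives Eq. (31).

In Theorem 1(b), let the neuron emit a fixed nonempty train $x^1$ when $p_k=1$, and a fixed train $x^0$ otherwise. Because $\hat m_k$ is independent of $p_k$, it suffices to have $K(y,x^1)-K(y,x^0)\gtrsim\epsilon$ for all $y\in J$. For a small constant $\zeta$, choose $x^1$ with $w_*(x^1)\ge w_+-\zeta\epsilon$. There are two cases.

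- If $m_0\le w_-$, then $J=\{m_0\}$. Take $x^0$ empty. The difference is at least $\lambda(1-\zeta)\epsilon$.
- If $m_0>w_-$, then $J\subset[w_-,w_+]$ and $\epsilon=w_+-w_-$. Take $x^0$ with $w_*(x^0)\le w_-+\zeta\epsilon$. For $y\in J$, we have $K(y,x^1)\ge\lambda(w_+-y)-C\zeta\epsilon$ and $K(y,x^0)\le-\lambda(y-w_-)+C\zeta\epsilon$. The difference is at least $(\lambda-2C\zeta)\epsilon$.

This proves Eq. (31).

Now set $\rho=A/(\epsilon^2M)$. The condition $\epsilon\ge C_0M^{-1/3}$ gives

$$\frac\rho\epsilon\le\frac A{C_0^3},\qquad \frac1{\epsilon\sqrt M}\le\frac1{C_0M^{1/6}}.$$

If $C_0$ is large compared with $A$, then $h\le3\rho\epsilon\sqrt M$, and the error in Eq. (24) is at most half of the leading term. Hence $S_0\ge bh$, with $b$ independent of $A$ and $C_0$. Also, $h\ge\rho\epsilon\sqrt M=\sqrt{A\rho}$.

We choose first $A\ge\max(A_0^2,w_{\max}^2)$, then $C_0$, and then $M_0$. This ensures $1/M\le\rho\le\rho_0$, and Lemma 6 gives $c_+\ge\theta\epsilon^2M/A$. ∎

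*Proof of Theorem 2(b).* Let the neuron emit $x^1=(0,T)$ in target sessions and $x^0=(0,T/2)$ otherwise. Both trains have two spikes, so their first-order drifts coincide. Appendix C shows that, for every frozen train,

$$H(w_*,x)=-\rho^2\sqrt{f_c(1-f_c)}\,(\nu_{\rm hi}^2-\nu_{\rm lo}^2)\,w_*\tau_{ac}\int ds\,A_{\rm post}(s)^2+O(\rho^3), \tag{32}$$

where $A_{\rm post}(s)=\sum_{t_j<s}e^{-(s-t_j)/\tau_{ac}}$.

For two spikes a time $t$ apart, the integral equals $\tau_{ac}(1+e^{-t/\tau_{ac}})$. Hence

$$H(w_*,x^1)-H(w_*,x^0)=b_1\rho^2+O(\rho^3),\qquad b_1>0.$$

By Eq. (13), the $w$-derivative of $H(w,x^1)-H(w,x^0)$ is $O(\rho^2)$.

Take $\rho=AM^{-1/3}$ with $A\ge C_0$, so that $\epsilon\le\rho$. By Lemma 3,

$$\big\langle\overline{|w_i-w_*|}\big\rangle\le\sqrt V+\langle d\rangle+\epsilon\to0\qquad\text{as }M\to\infty.$$

Since $\rho\sqrt M\to\infty$, Eq. (23) gives

$$S_0=\big[b_1\sqrt{f_s(1-f_s)}+o(1)\big]\,\rho^2\sqrt M.$$

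For large $M$, $h$ lies between $\rho^2\sqrt M=A^{3/2}\sqrt\rho$ and three times this value. For $A$ large enough, Lemma 6 applies and yields $c_+\ge\theta M^{1/3}/A$. ∎

### F. The sign of the drift without homeostasis

The neuron just constructed learns by firing less tightly when it is a target. If the two trains are exchanged, the same proof gives order $M^{1/3}$ associations with the wrong sign.

For the small number of cue neurons simulated in Ref. [8], the cross-correlation matters more than this second-order effect. It too works against the teacher. The population drift derived there within the diffusion approximation is

$$D^{(1)}(w)=\nu r\Delta_c\Big[\tau_c\Big(1-\frac w{w_*}\Big)+w\,\frac\alpha r+\frac{w^2}2\,\frac\beta r\Big]. \tag{33}$$

Here $r$ is the rate of a LIF neuron with mean input $\mu$ and noise intensity $D>0$. The quantities $\alpha$ and $\beta$ are its susceptibilities to these two inputs [21,22], evaluated at the frequency $i/\tau_c$.

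**Proposition 3.** *For every $\tau_c>0$ and every reset below threshold, $\alpha/r$ and $\beta/r$ are strictly decreasing in $\mu$ and in $D$. Suppose that the teacher raises $\mu$ and does not lower $D$. Then, at any $w>0$ where the drift (33) averaged over target and non-target sessions vanishes, the drift is negative for targets and positive for non-targets.*

The proof is in Appendix D. Unlike Theorems 1 and 2, this proposition concerns the approximate drift of Ref. [8]. Within that description, it shows that the reversal of the drift observed there occurs for all neuron parameters.

## VI. DISCUSSION

We have bounded the one-shot memory capacity of small, weight-dependent STDP updates without specifying how the postsynaptic spikes are generated. A single number, the imbalance $\epsilon$, decides whether the capacity can be linear in the number of synapses. Homeostasis, triplet interactions, and a cue that changes around the time of the postsynaptic spikes all enter the law in the same way. Each can displace the weights from the equilibrium belonging to the current spike train. Correlations between input and output spikes can change constants, as Ref. [8] shows. They cannot supply a missing imbalance, because their contribution to the signal does not grow with $M$.

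For pair rules and steady cues, the imbalance is in principle observable. By Eq. (20), STDP raises the mean weight by an amount of order $\rho\epsilon$ per session when $\epsilon$ is large compared with $\rho+M^{-1/2}$. Scaling takes this amount away again. The best capacity per synapse is then of the order of the squared net potentiation per session, measured in units of a single update. Net potentiation followed by renormalization is the cycle proposed by the synaptic homeostasis hypothesis [23]. In the present model, this cycle is necessary for linear capacity.

The results have definite limits. They concern orders of magnitude at large $M$. The constants depend on the coding levels, the session length, and the spike count, so the theorems give no numerical prediction for small networks. They also do not cover exposures or sparseness that grow with $M$. Additive STDP with hard bounds violates our assumptions, and so do cues encoded in the relative timing of different inputs. The capacity refers to the signal and noise of the dendritic sum and requires recall from the newest association onward. It is not a bound on the information that an arbitrary decoder could extract from the weights.

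The most immediate open question is the dependence on exposure. Slower learning over longer sessions improves recall [8]. Tracking the spike count through Lemma 2 could show how many postsynaptic spikes per association are needed to make up for the absence of homeostasis.

## Appendix A: Proof of Lemma 1

The function $F$ is an ordered composition of maps $w\mapsto w+\rho b_l(w)$. There is one map for each presynaptic spike, collecting its pairs with earlier postsynaptic spikes, and one for each pair with $s\le t_j$. By (R1), the $C^2$ norms of the $b_l$ are uniformly bounded and sum to at most $CZ$. The composition and its first two derivatives therefore converge uniformly.

For small $\rho_0$, each map is nondecreasing, so by (R2) it maps $I$ into itself. Any partial composition has Lipschitz constant at most $e^{C\rho Z}$.

Let $w^{(l)}$ be the weight just before the $l$th map. Then

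$$\Delta=\rho\sum_lb_l(w^{(l)}),\qquad F'=\prod_l\big[1+\rho b_l'(w^{(l)})\big],\qquad |w^{(l)}-w|\le C\rho Z.$$

These formulas, with one further differentiation of the product, give Eq. (10). Replacing $w^{(l)}$ by $w$ gives Eq. (11). One more Taylor step gives

$$\Delta=\rho\sum_lb_l(w)+\rho^2\sum_{l'\text{ before }l}b_l'(w)\,b_{l'}(w)+O(\rho^3Y). \tag{A1}$$

For Eq. (12), pass from $x$ to $\tilde x$ by moving one spike at a time. First move the spikes that go to earlier times, in increasing order of $j$. Then move the others, in decreasing order of $j$. The train stays ordered throughout.

Consider the move across $I_j$. If $I_j$ contains no presynaptic spike, the order of the maps is unchanged. By (R1), the $b_l$ change by at most $CZ|I_j|$ in total, so $F$ changes by at most $C\rho Ze^{C\rho Z}|I_j|$. If $I_j$ contains a presynaptic spike, then $\hat\eta(I_j)\ge1$, and $F$ changes by at most $2\sup|\Delta|\le C\rho Z$. Summing over $j$ gives Eq. (12) for $C_1$ large enough. ∎

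## Appendix B: Proof of Lemma 2

We use two standard results [19, Lemma 2.3.6 and Corollary 2.2.5].

- *Symmetrization.* For independent processes $X_i$ and independent uniform signs $\sigma_i$,
$$E\sup_x\Big|\sum_i(X_i-EX_i)\Big|^2\le4\,E\sup_x\Big|\sum_i\sigma_iX_i\Big|^2.$$
- *Dudley's bound.* For deterministic $X_i$, let $\mathcal N(r)$ be the covering number at radius $r$ in the metric $\varrho(x,\tilde x)^2=\sum_i[X_i(x)-X_i(\tilde x)]^2$. The $L^2$ norm of $\sup_{x,\tilde x}|\sum_i\sigma_i[X_i(x)-X_i(\tilde x)]|$ is at most a constant times $\int\sqrt{\log(1+\mathcal N(r))}\,dr$, with the integral taken up to the diameter.

It suffices to treat each spike count $n\le n_{\max}$ separately. After symmetrizing, condition on all cue entries and inputs. Define

$$W^2=\sum_iL_i^2Y_i^6,\qquad \hat\eta_*=\sum_iL_i^2Y_i^5\,\hat\eta_i.$$

The measure $\hat\eta_*$ has total mass at most $W^2$. Since $\hat\eta_i(I_j)^2\le Y_i\hat\eta_i(I_j)$, the hypotheses give

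$$\sum_iX_i(x)^2\le W^2,\qquad \varrho(x,\tilde x)^2\le n\sum_j\hat\eta_*(I_j).$$

For $0<\vartheta\le1$, cut $[0,T]$ at its endpoints and at the points where the cumulative mass of $\hat\eta_*$ first reaches a multiple of $\vartheta^2W^2$. This gives at most $2\vartheta^{-2}+3$ cells. Each cell is either a single point or an open interval of mass at most $\vartheta^2W^2$.

Two trains whose $j$th spikes share a cell for every $j$ are within distance $n\vartheta W$. Hence

$$\mathcal N(n\vartheta W)\le(2\vartheta^{-2}+3)^n.$$

The diameter is at most $2W$, so the entropy integral is $O(W)$. The value of the symmetrized sum at any one train has $L^2$ norm at most $W$. Its supremum therefore has conditional second moment $O(W^2)$. Finally, $E[W^2]\lesssim\sum_iL_i^2$. ∎

## Appendix C: Second-order drift of the exponential rule

Evaluate Eq. (A1) at $w=w_*$, for a steady presynaptic rate $\nu$. The first-order term has mean zero.

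Near $w_*$, potentiation is additive, so $b_l'(w_*)=0$ for the potentiating maps. For the map at a presynaptic spike $s$, we have $b_l'=-A_{\rm post}(s)$. The sum of the earlier $b_{l'}(w_*)$ involves only presynaptic spikes before $s$. Its mean is

$$\nu w_*\Big[\tau_{ac}\,\#\{j:t_j<s\}-\int_{-\infty}^sds'\,A_{\rm post}(s')\Big]=\nu w_*\tau_{ac}\,A_{\rm post}(s).$$

The Mecke formula, $E\sum_{s\in\eta}f(s,\eta\setminus\{s\})=\nu\int ds\,E f(s,\eta)$ [18], now gives

$$E[\Delta\mid\nu]=-\rho^2\nu^2w_*\tau_{ac}\int ds\,A_{\rm post}(s)^2+O(\rho^3).$$

Since $H=\sqrt{f_c(1-f_c)}\,\big(E[\Delta\mid\nu_{\rm hi}]-E[\Delta\mid\nu_{\rm lo}]\big)$, Eq. (32) follows. ∎

## Appendix D: Proof of Proposition 3

Let $v_{\rm t}>v_{\rm r}$ be the threshold and the reset. Set $\omega=1/\tau_c$ and $y_{\rm t,r}=(\mu-v_{\rm t,r})/\sqrt D$. With the parabolic cylinder functions $\mathcal D_{-m}$, define

$$\mathcal B_m=e^{y_{\rm t}^2/4}\,\mathcal D_{-m}(y_{\rm t})-e^{y_{\rm r}^2/4}\,\mathcal D_{-m}(y_{\rm r}).$$

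At the frequency $i\omega$, the susceptibilities of Ref. [22] read

$$\frac\alpha r=\frac{\omega}{(\omega+1)\sqrt D}\,\frac{\mathcal B_{\omega+1}}{\mathcal B_\omega},\qquad \frac\beta r=\frac{\omega(\omega+1)}{(\omega+2)D}\,\frac{\mathcal B_{\omega+2}}{\mathcal B_\omega}.$$

For $m>0$, we have the representation [24, Eq. 12.5.1]

$$e^{y^2/4}\,\mathcal D_{-m}(y)=\frac1{\Gamma(m)}\int_0^\infty ds\,s^{m-1}e^{-ys-s^2/2}.$$

Rescaling $s$ by $\sqrt D$ gives

$$\frac\alpha r=\frac{E[s]}{\omega+1},\qquad \frac\beta r=\frac{E[s^2]}{\omega+2},$$

where $s>0$ has a probability density proportional to

$$s^{\omega-1}\,(e^{v_{\rm t}s}-e^{v_{\rm r}s})\,e^{-\mu s-Ds^2/2}.$$

Integral forms of this kind also appear in the shot-noise theory of Ref. [25].

For $m=1,2$, differentiation gives

$$\partial_\mu E[s^m]=-\operatorname{Cov}(s^m,s),\qquad \partial_DE[s^m]=-\tfrac12\operatorname{Cov}(s^m,s^2).$$

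Both are negative, because strictly increasing functions of a nondegenerate random variable have positive covariance.

For $w>0$, the bracket in Eq. (33) is therefore strictly smaller for targets than for non-targets. If a combination of the two brackets with positive coefficients vanishes, the smaller bracket is negative and the larger one is positive. ∎
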